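# THE EXACT WORK OF A BELLMAN SWEEP IN FINITE MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generative occupancy models for off-policy evaluation can be trained on Bellman targets simulated in a frozen dynamics model. The contraction–work relation of Bellman Recursion Diffusion (BRD) prices one such target: at any depth, a unit of contraction costs $H=1/(1-\gamma)$ model calls. Training needs targets at many roots, and these can share calls. We determine how much sharing saves in finite MDPs, for black-box samplers that must stay correct if the model can also enter an additional absorbing state. When targets at different roots may be dependent, the least expected number of calls that yields an exact depth-$m$ target at every state-action pair is

$$\sum_{\lambda}\frac{1-(\gamma\lambda)^m}{1-\gamma\lambda},$$

summed over the eigenvalues of the policy's transition matrix $T$. The formula holds on every model, and BRD's cost is its term $\lambda=1$. Over all target rules, linear or not, a sweep with contraction modulus $\kappa$ has optimal work $(1-\kappa)\operatorname{tr}(I-\gamma T)^{-1}$, which improves on separate rollouts by a factor between $1$ and $H$. For arbitrary pools of roots with bounded variance inflation, we find the optimal work up to a term sublinear in the pool size. BRD's price is exactly the price of pairwise independence. The same trace also bounds from below the work of every estimator of all action values.

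## 1 INTRODUCTION

Off-policy evaluation (OPE) predicts the return of a policy from data that another policy collected. Model-based OPE fits one-step dynamics and simulates the policy in them. Its running cost is the number of model calls, and a rollout needs about $H=1/(1-\gamma)$ of them.

Generative occupancy models move this cost into training (Janner et al., 2020; Farebrother et al., 2025). Bellman Recursion Diffusion (BRD; Anonymous, 2027) builds each training target from at most $m$ steps of a frozen model, followed by a draw from the previous generator. Its Theorem 3.2 shows that a mixture of Bellman powers with contraction modulus $\kappa$ costs $(1-\kappa)H$ calls per target. The authors conclude that depth cannot make contraction cheaper. They leave open whether problem structure, signed measures or value functions can help.

That theorem concerns a single target. Contraction is a statement about all roots, and a training sweep draws targets at many of them. When two rollouts reach the same root, one model call can serve both. For memoryless stopping times, Wilson's algorithm is a known way to share calls (Wilson, 1996; Pilavcı et al., 2021). It does not cover blocks of fixed depth, and its running-time formula does not say whether another sampler could do better.

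We ask for the least work of a whole sweep, model by model. The upper bound comes from letting all rollouts replay one cache of sampled transitions. We show that the rollout started at a root is always the first to need a new sample there, so the work is a sum of return probabilities. The lower bound comes from adding a small leak at one root, which a sampler can reproduce only by calling the model there often enough. The two bounds agree exactly. Our results, for finite MDPs in the access model of Section 2, are:

- **Exact work.** We give a spectral formula for the optimal work of every mixture of Bellman powers when targets at different roots may be dependent (Theorem 3.2). We then give the contraction–work relation for all target rules (Theorem 3.3). Depth can make contraction cheaper by a factor approaching $H$, and no rule gains more.
- **The price of independence.** For any pool of roots and any integer bound on variance inflation, we determine the optimal work up to a sublinear term (Theorem 3.5). BRD's relation is one endpoint of this trade-off.
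- **A limit for all estimators.** Estimating all action values requires work proportional to $\operatorname{tr}(I-\gamma T)^{-1}$ on every model, whatever the method (Theorem 3.6).

## 2 Preliminaries

**Markov decision processes.** Fix finite state and action sets $\mathcal S$ and $\mathcal A$, a known policy $\pi$, and $\gamma\in(0,1)$. A *root* is a pair $x=(s,a)\in\mathcal X:=\mathcal S\times\mathcal A$. A model $P$ induces the root kernel $T(x,(s',a')):=P(s'|x)\pi(a'|s')$. Let $\tau$ be independent of the trajectory, with $\Pr(\tau=j)=(1-\gamma)\gamma^j$ for $j\ge0$. The occupancy $F_P(\cdot|x)$ is the law of the transition $(s_\tau,a_\tau,s_{\tau+1})$ started from $x$. For conditional laws on transitions, write $D_\infty(F,F'):=\max_{x\in\mathcal X}\mathrm{TV}(F(\cdot|x),F'(\cdot|x))$.

**Bellman targets.** Let $F$ be a conditional law, called the *teacher*, and let $v$ be a probability vector on $\{0,1,\dots,\infty\}$. An *ordinary rollout* from $x$ draws a branch $(n,\tau)$, with $n\sim v$ independent of $\tau$, and takes $L:=\min(\tau+1,n)$ model steps. If $\tau<n$, it returns its last transition. Otherwise it returns a draw from $F$ at its final root.

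The output law is the target $(\mathcal B_{P,v}F)(\cdot|x)$. The choice $v=\delta_m$ gives BRD's block target, and $v=\delta_\infty$ gives $F_P$. Define:

$$\phi_v(z):=\sum_{n<\infty}v_nz^n,\qquad w_j:=\Pr(L>j)=\gamma^j\Pr(n>j),\qquad G_v:=\sum_{j\ge0}w_jT^j. \tag{1}$$

The entry $G_v(x,y)$ is the expected number of calls at $y$ in an ordinary rollout from $x$. Write $G:=G_{\delta_\infty}=(I-\gamma T)^{-1}$. The operator $\mathcal B_{P,v}$ fixes $F_P$ and contracts $D_\infty$ by $\kappa(v):=\phi_v(\gamma)$, the probability of using the teacher. BRD's relation reads:

$$\mathrm{cost}(v):=\mathbb EL=(1-\kappa(v))H. \tag{2}$$

**Access model.** An algorithm sees the whole teacher and may call the model adaptively at any root. A call at $y$ returns a fresh draw from $P(\cdot|y)$. The algorithm must halt almost surely. We write $C_y$ for its number of calls at $y$, and its *work* is $\mathbb E\sum_{y\in\mathcal X}C_y$.

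In BRD's opaque oracle model, a call can return a label that has not been seen before. We represent this by adding two absorbing *exit states* $\bot_0,\bot_1$, each with one action. At an exit, every teacher returns the self-loop. A model is *closed* if it never moves from $\mathcal X$ to an exit. A teacher is closed if, at roots in $\mathcal X$, it never returns a transition ending in an exit.

Every finite MDP is a closed model. **Algorithms must be correct on all models, and we measure their work on closed models with closed teachers.** The matrices $T$, $G_v$ and $G$ are then indexed by $\mathcal X$. The lower bounds allow the algorithm to be tailored to the model on which its work is measured.

## 3 The Work of a Bellman Sweep

We price a sweep of a given target (Section 3.1), optimize over targets (Section 3.2), restrict dependence (Section 3.3), and turn to value estimation (Section 3.4). Proofs are in Appendix C.

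### 3.1 The Trace Formula

An *exact sweep* for $v$ returns transitions $(Z_x)_{x\in\mathcal X}$ with $Z_x\sim(\mathcal B_{P,v}F)(\cdot|x)$ for each $x$. The joint law is unrestricted. These marginals determine the expected training loss, and repeated sweeps give i.i.d. targets at each root.

**Algorithm 1** Replay sweep

1. Draw one branch $(n,\tau)$, common to all roots. Give each root an empty list.
2. Run a walk of $L$ steps from every $x\in\mathcal X$. On its own $k$th visit to a root $y$, a walk moves to the $k$th entry of the list at $y$.
3. If that entry does not exist, create it: call the model at $y$ to get $s'$, draw $a'\sim\pi(\cdot|s')$, and store $(s',a')$.
4. Form $Z_x$ from the walk started at $x$, as in an ordinary rollout.

The walks can run in parallel, so replay adds no sequential depth. Its cost is governed by a deterministic fact.

**Lemma 3.1 (A root is visited most by its own walk).** *Fix arbitrary infinite lists, and let $u^x_t(y)$ count the visits to $y$ at times $0,\dots,t-1$ by the walk from $x$. Then $u^x_t(y)\le u^y_t(y)$ for all $x,y,t$.*

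**Theorem 3.2 (Exact work of a sweep).** *Fix $v$, a closed model and a closed teacher. Every exact sweep satisfies $\mathbb EC_y\ge G_v(y,y)$ for all $y\in\mathcal X$. Algorithm 1 is an exact sweep and attains equality at every $y$. The optimal work is therefore:*

$$W(v)=\operatorname{tr}G_v=\sum_{\lambda\in\operatorname{spec}(T)}\frac{1-\phi_v(\gamma\lambda)}{1-\gamma\lambda}, \tag{3}$$

*where eigenvalues are counted with algebraic multiplicity.*

The term $\lambda=1$ of equation 3 is $\mathrm{cost}(v)$. Separate rollouts cost $|\mathcal X|\,\mathrm{cost}(v)$, as if every eigenvalue were one. Algorithm 1 attains the optimum without knowing the spectrum.

### 3.2 The Contraction–Work Relation for All Targets

A *target rule* is any algorithm that returns one transition for each root in $\mathcal X$. Let $(\mathcal R_PF)(\cdot|x)$ be the law of its output at $x$. The rule may compose the teacher with itself, stop adaptively, or use signed quantities internally. It has *modulus* $\kappa$ if, for all models and teachers:

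$$D_\infty(\mathcal R_PF,F_P)\le\kappa\,D_\infty(F,F_P). \tag{4}$$

Its work on $P$ is the supremum of its work over closed teachers.

**Theorem 3.3 (Contraction–work relation for sweeps).** *For every closed model and every $\kappa\in[0,1]$, the least work of a target rule with modulus $\kappa$ is:*

$$(1-\kappa)\operatorname{tr}(I-\gamma T)^{-1}. \tag{5}$$

*Algorithm 1 attains it with $v=\kappa\delta_0+(1-\kappa)\delta_\infty$.*

Separate rollouts pay $H|\mathcal X|$ per unit of contraction, and the optimal price is $\operatorname{tr}G$. Since $1\le G(y,y)\le H$, the gain lies between $1$ and $H$. Targets that equation 2 ranks as equal now have different prices.

**Corollary 3.4 (Depth changes the price).** *Fix a closed model.*

1. *Among all $v$ with $\kappa(v)<1$, the price $W(v)/(1-\kappa(v))$ is maximized by $\delta_1$ and minimized by $\delta_\infty$.*
2. *If the eigenvalues of $T$ are real and nonnegative, as for a lazy reversible chain, then for $1\le m<\infty$ the block $\delta_m$ maximizes $W(v)$ among all $v$ with $\kappa(v)=\gamma^m$.*

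The block target still has the best contraction at depth at most $m$, as BRD proves. Any cheaper target with the same contraction must sometimes go deeper.

### 3.3 The Price of Independence

Sharing calls can increase the variance of a loss averaged over roots. We now bound this effect, and also allow arbitrary training roots.

A *pool* is a list $x_1,\dots,x_N$ in $\mathcal X$ in which $x$ occurs $n_x$ times. For an integer $\rho\ge1$, a *$\rho$-dependent sampler* returns $Z_1,\dots,Z_N$ with three properties, for every model and teacher. Each $Z_i$ has law $(\mathcal B_{P,v}F)(\cdot|x_i)$. Targets with the same root are independent. Finally, all real functions $f_i$ satisfy:

$$\operatorname{Var}\Big(\sum_if_i(Z_i)\Big)\le\rho\sum_i\operatorname{Var}f_i(Z_i). \tag{6}$$

Pairwise independent targets satisfy equation 6 with $\rho=1$. When $\rho$ is at least the number of distinct roots, it follows from the second property and Cauchy–Schwarz.

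**Theorem 3.5 (Dependence–work relation).** *Fix $v$, a pool, $\rho$, a closed model and a closed teacher. Define:*

$$\Lambda_\rho(y):=\max\Big\{\max_xn_xG_v(x,y),\ \frac1\rho\sum_xn_xG_v(x,y)\Big\},\qquad\Lambda_\rho:=\sum_y\Lambda_\rho(y). \tag{7}$$

*Every $\rho$-dependent sampler has $\mathbb EC_y\ge\Lambda_\rho(y)$ for all $y\in\mathcal X$. Algorithm 2 is $\rho$-dependent and has work at most $\Lambda_\rho+6H|\mathcal X|^{1/3}N^{2/3}$.*

**Algorithm 2** Batched rollouts

1. Set $K:=\lceil H(N/|\mathcal X|)^{1/3}\rceil$. Give each rollout an independent branch and an independent start round, uniform on $\{1,\dots,K\}$.
2. From its start round, each rollout takes one step per round until it has taken its $L$ steps.
3. In each round, list the $c$ rollouts about to leave a root $y$, keeping those with the same origin consecutive. Let $c_x$ be the number with origin $x$.
4. Make $k:=\max\{\max_xc_x,\lceil c/\rho\rceil\}$ fresh calls at $y$, each completed by a policy action. Move the $j$th listed rollout with call $j\bmod k$.
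5. Form the outputs as in ordinary rollouts, with independent teacher draws.

If the root frequencies $n_x/N$ converge, equation 7 gives the exact limiting work per target. At $\rho=1$ we have $\Lambda_1=N\,\mathrm{cost}(v)$, which separate rollouts attain. Thus BRD's price is optimal on every closed model once pairwise independence is required.

In general $\Lambda_\rho\ge(N/\rho)\,\mathrm{cost}(v)$. Sharing can supply more targets per call, but it cannot reduce the work per effective sample, where $N/\rho$ is the effective size guaranteed by equation 6.

### 3.4 Value Estimation

Fix a known reward $r$ on transitions with values in $[0,1]$, equal to $i$ on transitions ending in $\bot_i$. Let $q_P(x):=\int r\,dF_P(\cdot|x)$ be the action value multiplied by $1-\gamma$. An estimator is *$(\varepsilon,\delta)$-accurate* if, on every model, $\max_{x\in\mathcal X}|\hat q(x)-q_P(x)|\le\varepsilon$ with probability at least $1-\delta$.

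**Theorem 3.6 (Lower bound on every model).** *Let $0<\varepsilon<1/4$ and $0<\delta<1/2$. On every closed model, every $(\varepsilon,\delta)$-accurate estimator has work at least:*

$$\frac{1-4\varepsilon}{4\varepsilon}\,(1-\delta)\log\Big(\frac{1-\delta}{\delta}\Big)\operatorname{tr}G. \tag{8}$$

*Averaging replay sweeps gives an $(\varepsilon,\delta)$-accurate estimator with work $\lceil\log(2|\mathcal X|/\delta)/(2\varepsilon^2)\rceil\operatorname{tr}G$.*

For fixed $\varepsilon$ and $\delta\le\min\{1/4,1/|\mathcal X|\}$, the optimal work is therefore $\Theta(\operatorname{tr}G\,\log(1/\delta))$, with constants depending only on $\varepsilon$. In this regime, signed acceleration and value-function methods save at most a constant factor in model calls.

## 4 Examples

Table 1 evaluates equation 3 for block targets.

Table 1: **Optimal work of a depth-$m$ sweep.** Here $h_m:=(1-\gamma^m)/(1-\gamma)$. Separate rollouts cost $|\mathcal X|h_m$ in every row.

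| Model | $W(\delta_m)$ |
|---|---|
| Every root absorbing | $\lvert\mathcal X\rvert h_m$ |
| Lazy random walk on a cycle | at most $h_m+3\lvert\mathcal X\rvert\sqrt m$ |
| $T$ of rank $d$ | at most $\lvert\mathcal X\rvert+d\,h_m$ |
| Acyclic apart from one terminal state | $\lvert\mathcal X\rvert-1+h_m$ |

At BRD's settings $\gamma=0.99$ and $m=64$, we have $h_m\approx47.4$. On an acyclic model with $10^4$ roots, separate rollouts use about $474{,}000$ calls. The optimum is about $10{,}046$, compared with $10{,}000$ for a one-step sweep. As $m$ and $|\mathcal X|/H$ grow, the gain in this family tends to $H$.

## 5 Conclusion

In a finite MDP with black-box access, the optimal price of contraction for a sweep is the trace of the resolvent. It is up to $H$ times smaller than the price of separate rollouts. The saving requires dependence between targets and disappears under pairwise independence.

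# Supplementary Materials

## A Limitations and Scope

**Finite roots.** Calls are shared only when rollouts reach identical roots. We claim no speedup on BRD's continuous-control benchmarks and report no experiments.

**Cost.** We count model calls that return samples. Cache lookups, teacher evaluations and network training are not counted. The lower bounds do not apply to an oracle that returns transition probabilities.

**Exits and exactness.** The exact lower bounds use correctness on models with exits. Some such condition is needed, since an MDP known to have one state requires no calls. Appendix C.7 gives a weaker bound without exits and a bound for approximate sweeps.

**Remaining gaps.** Theorem 3.5 has an additive gap for finite pools. Theorem 3.6 concerns all action values rather than one initial value, and its two bounds differ in their dependence on $\varepsilon$.

## B Related Work

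**Generative occupancy models.** Janner et al. (2020) and Farebrother et al. (2025) use one-step targets, and Farebrother et al. (2026) compose generators across discounts. The single-target relation, the ordinary rollout and the opaque oracle are from BRD (Anonymous, 2027). Its lower bound uses one deterministic chain and mixtures of Bellman powers. Our bounds hold on each closed model, and Theorem 3.3 covers arbitrary target rules.

**Random spanning forests.** The closest earlier result is the running time of Wilson's algorithm. With geometric killing, it produces a discounted endpoint for every vertex, and its expected number of steps is the trace of the Green's function (Wilson, 1996; Marchal, 2000; Avena & Gaudillière, 2018). Pilavcı et al. (2021) use it to estimate a resolvent applied to a vector. The upper bounds at infinite depth, including those in Theorems 3.3 and 3.6, thus follow in substance from that work. Our additions are the sampler and formula for arbitrary depth distributions, the matching lower bounds, and the dependence–work relation.

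**Query complexity.** Sharing sampled steps between walks is an established technique for PageRank (Fogaras et al., 2005). Recent instance-optimality results concern estimating a single PageRank score through graph queries (Thorup & Wang, 2025; Bertram et al., 2026). For MDPs with a sampling oracle, the minimax rate of Azar et al. (2013) scales with $|\mathcal X|H$ in our normalization, which is the largest value of $\operatorname{tr}G$. Zanette et al. (2019) give structure-dependent upper bounds for policy identification.

**Proof techniques.** Representing a chain by lists of successors goes back to Diaconis & Fulton (1991) and Wilson (1996). Lemma 3.1 uses a least-action argument of the kind found in abelian networks (Bond & Levine, 2016). The cyclic assignment in Algorithm 2 is McNaughton's (1959) scheduling rule, and Lemma C.5 is an adaptive form of Finner's (1992) inequality. Perturbing one source to bound its expected number of samples is standard in bandit lower bounds (Kaufmann et al., 2016).

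## C Detailed Theoretical Guarantees

**Organization.** Appendix C.1 proves three perturbation lemmas, and Appendix C.2 derives the lower bound for exact samplers. Appendices C.3 to C.6 prove Theorems 3.2, 3.3, 3.5 and 3.6 in turn. Appendix C.7 relaxes the access model.

### C.1 Perturbing one root

Fix a closed model $P$, a root $y\in\mathcal X$, a state $z$ and $\eta\in(0,1)$. Let $P'$ agree with $P$ except that:

$$P'(\cdot|y)=(1-\eta)P(\cdot|y)+\eta\,\delta_z. \tag{9}$$

We call $P'$ a *leak* if $z$ is an exit. Let $\mathcal E_\bot$ be the set of transitions ending in an exit. Unmarked expectations of $C_y$ are under $P$.

**Lemma C.1 (Effect on an algorithm).** *For any algorithm with a fixed teacher, and any event $E$ determined by its output:*

$$\Pr\nolimits_{P'}(E)\ge\mathbb E_P\big[\mathbf 1_E(1-\eta)^{C_y}\big],\qquad\big|\Pr\nolimits_{P'}(E)-\Pr\nolimits_P(E)\big|\le\eta\,\mathbb EC_y. \tag{10}$$

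*Proof.* Run the algorithm on $P$ and mark each call at $y$ independently with probability $\eta$, hiding the marks from it. Construct a run on $P'$ with the same internal randomness and the same answers until the first marked call. Answer that call with $z$, and use fresh answers from $P'$ afterwards.

Given the run on $P$, no call is marked with probability $(1-\eta)^{C_y}$, and the outputs then agree. This proves the first claim. The second follows from $1-(1-\eta)^{C_y}\le\eta C_y$. □

**Lemma C.2 (Effect on a target).** *For a leak, a closed teacher and $x\in\mathcal X$, as $\eta\downarrow0$:*

$$(\mathcal B_{P',v}F)(\mathcal E_\bot|x)=\eta\,G_v(x,y)+o(\eta). \tag{11}$$

*Proof.* Let $V$ count the calls at $y$ in an ordinary rollout from $x$ under $P$, so that $\mathbb EV=G_v(x,y)$. Under $P'$, the output lies in $\mathcal E_\bot$ exactly when some call returns the exit. In the coupling above, this has probability $1-\mathbb E(1-\eta)^V$. The ratio $(1-(1-\eta)^V)/\eta$ is at most $V$ and tends to $V$. Apply dominated convergence. □

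**Lemma C.3 (Effect on the occupancy).** *Put $g:=G(y,y)$, $F_P(\cdot|z):=\sum_a\pi(a|z)F_P(\cdot|z,a)$, and $U_{y,z}:=(1-\gamma)\delta_{(y,z)}+\gamma F_P(\cdot|z)$. Then:*

$$F_{P'}(\cdot|y)-F_P(\cdot|y)=\eta g'\big(U_{y,z}-F_P(\cdot|y)\big), \tag{12}$$

*for a scalar $g'$ that tends to $g$ as $\eta\downarrow0$. For a leak, $g'=g/(1-\eta+\eta g)$.*

*Proof.* Let $T'$ be the root kernel of $P'$, including exit roots. The one-step Bellman equation gives:

$$F_{P'}-F_P=\gamma T'(F_{P'}-F_P)+(\mathcal B_{P',\delta_1}F_P-F_P).$$

The last term vanishes away from $y$ and equals $\eta(U_{y,z}-F_P(\cdot|y))$ at $y$. Inverting $I-\gamma T'$ gives equation 12 with $g'=(I-\gamma T')^{-1}(y,y)$, which is continuous in $\eta$.

Let $\theta$ be the first return time to $y$ under $P$, and put $R:=\mathbb E_y\gamma^\theta$ with $\gamma^\infty=0$. By renewal, $g=1/(1-R)$. A leak replaces $R$ by $(1-\eta)R$, which gives the stated value of $g'$. □

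### C.2 The lower bound for exact samplers

**Lemma C.4.** *Suppose that, on every model, an algorithm returns $Z_i\sim(\mathcal B_{P,v}F)(\cdot|x_i)$ for $i$ in a finite set $J$, and that these targets satisfy equation 6 with constant $b$. Then, for every closed model and closed teacher:*

$$\mathbb EC_y\ge\frac1b\sum_{i\in J}G_v(x_i,y). \tag{13}$$

*Proof.* *Step 1 (exit count).* Let $P'$ be a leak at $y$. Put $Y:=\sum_{i\in J}\mathbf 1\{Z_i\in\mathcal E_\bot\}$ and $\mu:=\mathbb E_{P'}Y$. By Lemma C.2, $\mu=\eta\sum_{i\in J}G_v(x_i,y)+o(\eta)$.

*Step 2 (second moment).* An indicator has variance at most its mean, so equation 6 gives $\mathbb E_{P'}Y^2\le b\mu+\mu^2$. By Cauchy–Schwarz, $\Pr_{P'}(Y>0)\ge\mu/(b+\mu)$.

*Step 3 (comparison).* Exactness under $P$ gives $\Pr_P(Y>0)=0$. Lemma C.1 therefore gives $\eta\,\mathbb EC_y\ge\mu/(b+\mu)$. Divide by $\eta$ and let $\eta\downarrow0$. □

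### C.3 The replay sweep

**Proof of Lemma 3.1.** Suppose the walk from $x$ makes its $k$th visit to $y$ at time $s$. It suffices to show that the walk from $y$ makes its $k$th visit to $y$ by time $s$.

*Step 1 (entries used by the first walk).* Put $u:=u^x_s$. By time $s$, the walk has read exactly the first $u(z)$ entries at each root $z$. We have $\sum_zu(z)=s$ and $u(y)=k-1$. Let $\mathrm{in}_u(z)$ count how many of all these entries point to $z$. Counting arrivals and departures gives:

$$\mathrm{in}_u(z)=u(z)+\mathbf 1\{z=y\}-\mathbf 1\{z=x\}.$$

In particular, $\mathrm{in}_u(z)\le u(z)$ for $z\ne y$.

*Step 2 (the second walk).* Run the walk from $y$ until the first time $t$ at which its next step would need an entry outside this set. It never reads an entry twice, so $t\le s$. Let $z$ be its position and put $u':=u^y_t$. Then $u'\le u$ coordinatewise and $u'(z)=u(z)$.

*Step 3 (where it stops).* If $z\ne y$, the second walk has arrived at $z$ once more than it has left. Hence:

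$$u(z)+1=\mathrm{in}_{u'}(z)\le\mathrm{in}_u(z)\le u(z),$$

a contradiction. So $z=y$ and $u'(y)=k-1$. Time $t\le s$ is therefore its $k$th visit to $y$. □

**Proof of Theorem 3.2.** *Step 1 (lower bound).* Apply Lemma C.4 to the single target $Z_y$, with $b=1$.

*Step 2 (exactness).* Generating entries on demand is equivalent to drawing infinite lists in advance. Their entries are independent of each other and of the branch, and those at $y$ have law $T(y,\cdot)$. A single walk always reads an entry that it has not read before, selected by its own past. It is therefore a Markov chain with kernel $T$, independent of the branch, and $Z_x$ has the required law. This argument also applies to models with exits.

*Step 3 (work).* The number of entries generated at $y$ is the largest number that any walk reads there. By Lemma 3.1:

$$C_y=\max_xu^x_L(y)=u^y_L(y),\qquad\mathbb EC_y=\sum_{j\ge0}w_jT^j(y,y)=G_v(y,y).$$

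*Step 4 (spectrum).* We have $\operatorname{tr}T^j=\sum_\lambda\lambda^j$ with $|\lambda|\le1$. For each eigenvalue:

$$\sum_{j\ge0}w_j\lambda^j=\mathbb E_{n\sim v}\sum_{j<n}(\gamma\lambda)^j=\frac{1-\phi_v(\gamma\lambda)}{1-\gamma\lambda}.$$

Summing over $\lambda$ gives equation 3. □

**Derivation of Table 1.** Use $W(\delta_m)=\sum_{j<m}\gamma^j\operatorname{tr}T^j$, whose $j=0$ term is $|\mathcal X|$. The first row has $T=I$. If $T$ has rank $d$, it has at most $d$ nonzero eigenvalues, so $\operatorname{tr}T^j\le d$ for $j\ge1$. In the acyclic case only roots at the terminal state can recur. Their return probabilities are the action probabilities there, so $\operatorname{tr}T^j=1$ for $j\ge1$.

On a cycle of length $\ell=|\mathcal X|$, the lazy walk has eigenvalues $\cos^2(\pi k/\ell)$ for $0\le k<\ell$. Since $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$, for $j\ge1$:

$$\operatorname{tr}T^j\le1+2\sum_{k\ge1}e^{-j\pi^2k^2/\ell^2}\le1+\frac{\ell}{\sqrt{\pi j}}.$$

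Summing gives $W(\delta_m)\le h_m+\ell(1+2\sqrt{m/\pi})\le h_m+3\ell\sqrt m$.

### C.4 The contraction–work relation

**Proof of Theorem 3.3.** *Step 1 (attainment).* For $v=\kappa\delta_0+(1-\kappa)\delta_\infty$, we have $\mathcal B_{P,v}F=\kappa F+(1-\kappa)F_P$ and $G_v=(1-\kappa)G$. Apply Theorem 3.2.

*Step 2 (one teacher, two models).* Give a rule with modulus $\kappa$ the closed teacher $F_P$. Equation 4 forces $\mathcal R_PF_P=F_P$. For $P'$ as in equation 9, put $d:=D_\infty(F_P,F_{P'})$. By Lemma C.1 and equation 4 for $P'$:

$$d\le D_\infty(\mathcal R_PF_P,\mathcal R_{P'}F_P)+D_\infty(\mathcal R_{P'}F_P,F_{P'})\le\eta\,\mathbb EC_y+\kappa d.$$

Lemma C.3 gives $d\ge\eta g'\,\mathrm{TV}(U_{y,z},F_P(\cdot|y))$. Dividing by $\eta$ and letting $\eta\downarrow0$:

$$\mathbb EC_y\ge(1-\kappa)\,G(y,y)\,\mathrm{TV}\big(U_{y,z},F_P(\cdot|y)\big). \tag{14}$$

*Step 3 (summation).* Take $z=\bot_0$. The two laws in equation 14 give $\mathcal E_\bot$ mass one and zero, so their distance is one. The teacher is the same for every $y$, so the bounds can be summed. □

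**Proof of Corollary 3.4.** Theorem 3.3 gives $W(v)\ge(1-\kappa(v))\operatorname{tr}G$, with equality at $\delta_\infty$. Since $\operatorname{tr}T^j\le|\mathcal X|$, we also have $W(v)\le(1-\kappa(v))H|\mathcal X|$, with equality at $\delta_1$. This proves the first claim.

For the second, let $\lambda\in(0,1]$ and $a:=\log(\gamma\lambda)/\log\gamma\ge1$. By Jensen's inequality:

$$\phi_v(\gamma\lambda)=\mathbb E_{n\sim v}\big[(\gamma^n)^a\big]\ge\kappa(v)^a=(\gamma\lambda)^m.$$

The inequality $\phi_v(\gamma\lambda)\ge(\gamma\lambda)^m$ is trivial at $\lambda=0$. Each term of equation 3 is therefore largest at $\delta_m$. □

### C.5 The dependence–work relation

The *record* $\omega_i$ of rollout $i$ consists of its start round, branch, path and output. It takes values in a countable set. Let $\nu_i$ be the law of the record of an ordinary rollout from $x_i$ with an independent uniform start round.

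**Lemma C.5 (Adaptive Hölder inequality).** *Suppose that no call of Algorithm 2 ever serves more than $b\ge1$ rollouts of a fixed set $J$. For bounded functions $f_i\ge0$:*

$$\mathbb E\prod_{i\in J}f_i(\omega_i)^{1/b}\le\prod_{i\in J}\Big(\int f_i\,d\nu_i\Big)^{1/b}. \tag{15}$$

*Proof.* Reveal the random draws one at a time: first each start round and branch, then each call with its policy action, then each teacher draw. Let $M_i$ be the conditional expectation of $f_i$ under $\nu_i$, given the part of $\omega_i$ revealed so far.

Each draw extends at most $b$ records in $J$, and the past determines which ones. For each of these records, the draw has the conditional law prescribed by $\nu_i$. The updated values therefore satisfy $\mathbb E[M_i'\mid\text{past}]=M_i$. Apply Hölder's inequality to the factors that change, padding with factors equal to one:

$$\mathbb E\Big[\prod_{i\in J}(M_i')^{1/b}\,\Big|\,\text{past}\Big]\le\prod_{i\in J}M_i^{1/b}.$$

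The product is a bounded supermartingale that starts at the right side of equation 15. After an almost surely finite number of draws, it equals $\prod_{i\in J}f_i(\omega_i)^{1/b}$. Bounded convergence completes the proof. □

**Proof of Theorem 3.5.** *Step 1 (lower bound).* Apply Lemma C.4 to the targets with root $x$, with $b=1$, and to the whole pool, with $b=\rho$.

*Step 2 (assignment).* Rollouts with a common origin occupy at most $k$ consecutive positions, so they receive distinct calls. Each call serves at most $\lceil c/k\rceil\le\rho$ rollouts. Also $k\le c$, so each round has at most as many calls as steps.

*Step 3 (marginals and independence).* Let $J$ be the set of rollouts with origin $x$. Apply Lemma C.5 with $b=1$ and with indicators of single records. The joint law of $(\omega_i)_{i\in J}$ is pointwise at most $\prod_{i\in J}\nu_i$. Both are probability laws, so they are equal.

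*Step 4 (variance).* Let $\psi_i$ be bounded functions with $\int\psi_i\,d\nu_i=0$. Lemma C.5 for the whole pool, with $b=\rho$ and $f_i=e^{\rho t\psi_i}$, gives:

$$\log\mathbb E\,e^{t\sum_i\psi_i(\omega_i)}\le\frac1\rho\sum_i\log\mathbb E\,e^{\rho t\psi_i(\omega_i)}.$$

Divide by $t^2$ and let $t\to0$. This proves equation 6 for all bounded functions of the records, and in particular for functions of the outputs. Steps 2 to 4 hold on every model.

*Step 5 (one early round).* Now let the model be closed. Fix a round $t\le K$ and a root $y$. A rollout takes its step number $j\ge0$ in round $t$ only if it started in round $t-j$. Hence:

$$\mathbb Ec_x=\frac{n_x}K\sum_{j<t}w_jT^j(x,y)\le\frac{n_xG_v(x,y)}K.$$

The number of calls at $y$ in this round therefore satisfies:

$$k\le1+\frac{\Lambda_\rho(y)}K+\Big(\sum_x(c_x-\mathbb Ec_x)^2\Big)^{1/2}+\frac{|c-\mathbb Ec|}\rho.$$

The counts are sums of indicators of the records. Step 3 gives $\operatorname{Var}c_x\le\mathbb Ec_x$, and Step 4 gives $\operatorname{Var}c\le\rho\,\mathbb Ec$. Thus $\mathbb Ek\le1+\Lambda_\rho(y)/K+2\sqrt{\mathbb Ec}$.

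*Step 6 (all rounds).* In each early round, the sum of $\mathbb Ec$ over $y$ is at most $NH/K$. By Cauchy–Schwarz, the first $K$ rounds have work at most $\Lambda_\rho+K|\mathcal X|+2\sqrt{K|\mathcal X|NH}$.

A rollout takes step $j$ after round $K$ with probability at most $w_j\,j/K$. The later rounds therefore have work at most $(N/K)\sum_jj\gamma^j\le NH^2/K$. The total is at most:

$$\Lambda_\rho+K|\mathcal X|+2\sqrt{K|\mathcal X|NH}+\frac{NH^2}K. \tag{16}$$

*Step 7 (constants).* Put $B:=H|\mathcal X|^{1/3}N^{2/3}$. If $N\ge|\mathcal X|$, then $K$ lies between $H(N/|\mathcal X|)^{1/3}$ and twice that value. The last three terms of equation 16 are then at most $2B$, $2\sqrt2B$ and $B$, whose sum is below $6B$. If $N<|\mathcal X|$, Step 2 bounds the work by $NH\le B$. □

### C.6 Value estimation

**Proof of Theorem 3.6.** *Step 1 (alternative model).* Fix $y$ and put $g:=G(y,y)$. Choose $i\in\{0,1\}$ with $|i-q_P(y)|\ge1/2$. For $p\in(4\varepsilon,1)$, let $P'$ be the leak from $y$ to $\bot_i$ with:

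$$\frac{\eta}{1-\eta}=\frac{p}{(1-p)g}.$$

Lemma C.3 gives $\eta g'=p$. Since $\int r\,dU_{y,\bot_i}=i$, it also gives $|q_{P'}(y)-q_P(y)|\ge p/2>2\varepsilon$.

*Step 2 (change of measure).* Let $E:=\{|\hat q(y)-q_P(y)|\le\varepsilon\}$ and $a:=\Pr_P(E)$. Accuracy gives $a\ge1-\delta$ and $\Pr_{P'}(E)\le\delta$. We may assume $\mathbb EC_y<\infty$. By Lemma C.1 and Jensen's inequality:

$$\delta\ge a(1-\eta)^{\mathbb E[C_y|E]}\ge a(1-\eta)^{\mathbb EC_y/a}.$$

Use $-\log(1-\eta)\le\eta/(1-\eta)$ and the fact that $a\log(a/\delta)$ increases for $a\ge\delta$. Then:

$$\mathbb EC_y\ge g\,\frac{1-p}p\,(1-\delta)\log\frac{1-\delta}\delta.$$

Let $p\downarrow4\varepsilon$ and sum over $y$.

*Step 3 (upper bound).* Run $M$ independent replay sweeps with $v=\delta_\infty$, and average $r(Z_x)$ at each root. By Hoeffding's inequality and a union bound, the failure probability is at most $2|\mathcal X|e^{-2M\varepsilon^2}$. The work is $M\operatorname{tr}G$ by Theorem 3.2. □

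### C.7 Relaxing the access model

**Proposition C.6 (Approximate sweeps).** *Let $1\le m\le\infty$ and $0<\varepsilon<1/8$. Suppose that, on every model, each output of a sweep is within total variation $\varepsilon$ of the depth-$m$ target. For every closed model and closed teacher, its work is at least $(1-\sqrt{2\varepsilon})^2\,W(\delta_m)$.*

*Proof.* *Step 1 (leak probability).* Let $V$ count the calls at $y$ in an ordinary rollout from $y$, and put $g:=\mathbb EV=G_{\delta_m}(y,y)\ge1$. Mark these calls independently with probability $\eta$. Let $p$ be the probability that some call is marked. Let $V'$ count the calls at $y$ up to and including the first mark, with $V'=V$ if there is none. Then $p=\eta\,\mathbb EV'$.

Given a first mark at step $j$, the expected number of later calls at $y$ is $\sum_{1\le k<m-j}\gamma^kT^k(y,y)\le g$. Hence $g\le p/\eta+pg$, that is, $p\ge\eta g/(1+\eta g)$.

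*Step 2 (comparison).* The event $Z_y\in\mathcal E_\bot$ has probability at most $\varepsilon$ under $P$ and at least $p-\varepsilon$ under the leak. Lemma C.1 gives $\eta\,\mathbb EC_y\ge p-2\varepsilon$. Put $\alpha:=\sqrt{2\varepsilon}<1/2$ and $\eta:=\alpha/((1-\alpha)g)<1$. Then $p\ge\alpha$, so $\mathbb EC_y\ge(1-\alpha)^2g$. Sum over $y$. □

**Proposition C.7 (No exit states).** *Suppose a target rule satisfies equation 4 only for closed models and closed teachers. Let $\Delta:=\max_{z,z'\in\mathcal S}\mathrm{TV}(F_P(\cdot|z),F_P(\cdot|z'))$. Its work on the closed model $P$ is at least:*

$$\tfrac12\big(\gamma\Delta-(1-\gamma)\big)(1-\kappa)\operatorname{tr}G.$$

*Proof.* For $z\in\mathcal S$, the model in equation 9 is closed, so equation 14 still holds. For a pair $z,z'$ attaining $\Delta$, the triangle inequality gives $\mathrm{TV}(U_{y,z},U_{y,z'})\ge\gamma\Delta-(1-\gamma)$. One of these two laws is at least half that distance from $F_P(\cdot|y)$. Use it in equation 14 and sum over $y$. □

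At long horizons, Theorem 3.3 therefore holds up to a constant factor without exits whenever two starting states have occupancies at constant distance.
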